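# Fenchel problem of level sets in the analytic and polynomial cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth Fenchel problem asks whether a smooth pseudoconvex function shares its level sets with a smooth convex function. This paper determines how smooth that convex function can be. For a $C^2$ pseudoconvex function on any convex set with nonempty interior, necessary and sufficient conditions are given for a solution with a locally Hölder gradient, and for a solution as smooth as the data, the real-analytic case included. For pseudoconvex polynomials on $\mathbb R^n$, and for analytic pseudoconvex functions with compact sublevel sets on an open convex set, these conditions reduce to one exponent per level, which is rational or infinite. Coercive polynomials in two variables show that the classification is sharp. The best Hölder exponent of the gradient can be any rational number in $(0,1)$, a $C^\infty$ solution can exist without an analytic one, and an analytic solution can exist without a polynomial one.

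**Key Words.** Fenchel problem of level sets, convex image transformable functions, pseudoconvexity, real-analytic functions, polynomials.

## 1. Introduction

The problem of de Finetti (Ref. 1) and Fenchel (Refs. 2, 3) is to decide whether a given function has the level sets of a convex function. Rapcsák (Ref. 4, Theorem 3.1) considered a $C^2$ function $f$ on an open convex set such that $Hf+\psi\nabla f^T\nabla f$ is positive semidefinite for a locally Lipschitz function $\psi$. He showed that an increasing $C^2$ transformation $\phi$ makes $f$ convex iff $f$ is locally convex along line segments traversed with a speed proportional to $\phi'(f)$. He asked how the assumptions can be weakened, and how to treat convex sets that are neither open nor closed.

The existence of a convex solution, and of a $C^2$ convex solution, is well understood. Criteria were given by Fenchel, Kannai (Ref. 5), Crouzeix (Ref. 6), Schaible and Zang (Ref. 7) and, without differentiability, Connell and Rasmusen (Ref. 8). Rockafellar (Ref. 9) obtained $C^2$ solutions on compact sets under a strong convexity assumption on the level sets. Krylov (Ref. 10) gave smooth examples that no smooth transformation makes convex, even locally. Bolte and Pauwels (Ref. 11) constructed $C^k$ convex functions in the plane with a prescribed sequence of positively curved sublevel sets. To my knowledge, these works do not settle when an analytic or polynomial solution exists, or what smoothness remains when a $C^2$ solution does not exist. These questions are the subject of this paper.

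In Section 2, the hypothesis on $\psi$ and the openness of the domain are removed, and a criterion is given for the classes $C^{1,\gamma}$, $C^k$ and analytic. The basic differential inequality there is classical. For an analytic pseudoconvex function that attains its minimum on an open convex set, the unknown function $\phi$ in Rapcsák's equation of paths is replaced by one integer for each sublevel set.

Section 3 contains the main theorem. It classifies, by rational exponents, the analytic pseudoconvex functions that satisfy a subanalyticity condition. As a consequence, the Fenchel problem is decidable for pseudoconvex polynomials on $\mathbb R^n$ with rational coefficients. The problem for an arbitrary analytic function on an open convex set is also reduced to the pseudoconvex case. In Section 4, polynomials are constructed that separate the classes of the main theorem. Section 5 lists some open questions.

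## 2. Smoothness of convex image transformations

Let $A\subseteq\mathbb R^n$ be a convex set with nonempty interior. A function on $A$ is said to be of a given smoothness class if it extends to a function of that class on an open set containing $A$. The class $C^{1,\gamma}$, $0<\gamma\le1$, consists of the functions with a locally $\gamma$-Hölder gradient. Analytic means real-analytic. The gradient $\nabla f$ is a row vector, $Hf$ is the Hessian matrix, and $a^+=\max(a,0)$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

**Definition 2.1.** A differentiable function $f$ is pseudoconvex on $A$ if $\nabla f(x)(z-x)<0$ whenever $x,z\in A$ and $f(z)<f(x)$. A *convex representative* of a function $f$ is a convex function $g=\phi\circ f$ on $A$, where $\phi:f(A)\to\mathbb R$ is strictly increasing. No regularity of $\phi$ is assumed.

Let $f\in C^2$ be nonconstant and pseudoconvex on $A$. Put
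$$m=\inf_A f,\qquad M=\sup_A f,\qquad I=(m,M),\qquad I^*=f(A)\setminus\{m\}.$$
Every level in $I$ meets $\operatorname{int}A$, and $\nabla f\ne0$ where $f>m$. If $A$ is open, then $I^*=I$.

**Definition 2.2.** For a noncritical point $x$ and a level $t\in I$, let
$$r_f(x)=\sup\{-v^THf(x)v:\ \nabla f(x)v=1\},\qquad \rho(t)=\sup\{r_f(x):\ x\in\operatorname{int}A,\ f(x)=t\}.\tag{1}$$

Thus, $\rho(t)\le\theta$ iff $Hf+\theta\nabla f^T\nabla f$ is positive semidefinite at all the interior points of level $t$. This quantity goes back to Fenchel. It is lower semicontinuous by Lemma 2.1 below. Fix $t_0\in I$ and put
$$S(t)=\int_{t_0}^t\rho^+(s)\,ds,\qquad t\in I.$$

**Theorem 2.1.** Let $A\subseteq\mathbb R^n$ be a convex set with nonempty interior, and let $f\in C^2$ be nonconstant and pseudoconvex on $A$. Let $J$ range over the compact subintervals of $I^*$.

(a) A convex representative exists iff $S$ is finite on $I$ and, when $M$ is attained, $\int_{t_0}^Me^{S(t)}dt<\infty$.

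(b) A convex representative of class $C^{1,\gamma}$ exists iff $S$ is finite and $\gamma$-Hölder on every $I\cap J$.

(c) A convex representative of class $C^{1,1}$ exists iff $\rho$ is bounded above on every $I\cap J$. In this case, $\phi$ can be chosen of class $C^\infty$ on an open interval containing $f(A)$. Hence $g\in C^k$ whenever $f\in C^k$, $2\le k\le\infty$.

(d) Let $f$ be analytic. An analytic convex representative exists iff the condition in (c) holds and, when $m$ is attained,
$$\limsup_{t\downarrow m}\,(t-m)\rho(t)<\infty.\tag{2}$$

Apart from the treatment of the extreme levels, (a) is in substance the one-point condition of Kannai (Ref. 5), and the $C^2$ case of (c) is due to Fenchel (Refs. 2, 3; see also Ref. 7). No novelty is claimed for them. The proof rests on two lemmas, which state the classical inequality in the form needed here.

**Lemma 2.1.** The function $\rho$ is lower semicontinuous and bounded below on every $I\cap J$. Let $g=\phi\circ f$ be a convex representative. Then $\phi$ is locally Lipschitz on $I$, and its right derivative $\phi'_+$ is positive there. Moreover, $\rho\le\phi''/\phi'$ wherever $\phi'_+$ is differentiable, and
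$$\int_s^t\rho\ \le\ \ln\phi'_+(t)-\ln\phi'_+(s),\qquad s<t,\quad s,t\in I.\tag{3}$$
If $g\in C^{1,\gamma}$, then $\ln\phi'$ is $\gamma$-Hölder on every $I\cap J$.

**Proof.** If $\nabla f(x)v>0$, the equation $f(x+\sigma(t)v)=t$ defines an increasing $C^2$ function $\sigma$ near $f(x)$, with $\sigma(f(x))=0$. Differentiating twice gives
$$\frac{\sigma''(t)}{\sigma'(t)}=-\frac{v^THf\,v}{(\nabla f\,v)^2}\quad\text{at the point }x+\sigma(t)v.$$
This continuous function is a minorant of $\rho$ as long as the point is interior. By (1), each value of $\rho$ is the supremum of the values of such local minorants. Hence $\rho$ is lower semicontinuous.

Let $c\in I^*$. Choose $x\in A$ with $f(x)=c$, and take it interior if $c<M$. Choose $p\in\operatorname{int}A$ with $f(p)<c$, and put $v=x-p$. Then $\nabla f(x)v>0$, and $x+\sigma(t)v$ is interior for $t\in I$ near $c$. This gives the lower bound for $\rho$.

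The function $G(s)=g(x+sv)$ is convex, and $G(-1)<G(s)$ for the admissible $s$ near $0$. So its slopes there are positive. Near $c$, we have
$$\phi=G\circ\sigma,\qquad \ln\phi'_+=\ln(G'_+\circ\sigma)+\ln\sigma'.$$
This proves the Lipschitz and Hölder assertions. It also shows that $\ln\phi'_+$ is locally the sum of a nondecreasing function and a $C^1$ function. Therefore it is differentiable almost everywhere, and the integral of its derivative is at most its increment.

If $\phi'_+$ is differentiable at $t$, then $\phi$ has a second-order Taylor expansion at $t$. The convexity of $g$ along the lines through an interior point of level $t$ gives
$$\phi'(t)\,v^THf\,v+\phi''(t)(\nabla f\,v)^2\ge0,\qquad v\in\mathbb R^n.$$
Hence $\rho(t)\le\phi''(t)/\phi'(t)$, and (3) follows. □

**Lemma 2.2.** Let $\phi$ be continuous on $f(A)$ and of class $C^1$ on $I$, with $\phi'>0$. Suppose that $\ln\phi'$ is locally absolutely continuous on $I$, and that $(\ln\phi')'\ge\rho$ almost everywhere. Then $\phi\circ f$ is convex on $A$.

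**Proof.** By continuity, it suffices to consider $F(s)=f(x+sv)$ on an open segment in $\operatorname{int}A$. On an interval where $F'>0$, the values of $F$ lie in $I$, and
$$\big(\ln(\phi'(F)F')\big)'=F'\Big((\ln\phi')'(F)+\frac{F''}{F'^2}\Big)\ge0$$
almost everywhere. So $\phi\circ F$ is convex there. Reversing $v$ gives the same conclusion where $F'<0$.

By pseudoconvexity, the zeros of $F'$ are the minimizers of $F$, and they form an interval. If this interval is empty, the proof is complete. Otherwise, the continuous function $\phi\circ F$ is convex and decreasing to its left, constant on it, and convex and increasing to its right. Hence it is convex. □

**Proof of Theorem 2.1.**

(I.) *Necessity.* By (3) and the lower bound for $\rho$, the function $S$ is finite. If $M$ is attained, the same facts give $\phi'_+\ge\kappa e^S$ on $[t_0,M)$. Since $\phi\le\phi(M)$, the integral in (a) is finite.

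If $g\in C^{1,\gamma}$, Lemma 2.1 gives $\int_s^t\rho^+\le C(t-s)^\gamma$ on $I\cap J$, which is the condition in (b). For $\gamma=1$, this bounds $\rho$ almost everywhere, and then everywhere by lower semicontinuity. This is the condition in (c).

Let $f$ and $g$ be analytic, and let $f(x_0)=m$. Choose $v$ with $x_0+v\in A$ and $f(x_0+v)>m$. The functions $F(s)=f(x_0+sv)-m$ and $G(s)=g(x_0+sv)-g(x_0)$ vanish at $0$ to finite orders $k$ and $l$. For small $s>0$ and $t=m+F(s)$,
$$(t-m)\rho(t)\le(t-m)\frac{\phi''(t)}{\phi'(t)}=\frac F{F'}\Big(\frac{G''}{G'}-\frac{F''}{F'}\Big).\tag{4}$$
The right-hand side tends to $(l-k)/k$ as $s\downarrow0$, which proves (2).

(II.) *Sufficiency.* In (a), take $\phi(t)=\int_{t_0}^te^S$. It extends continuously to $f(A)$, and Lemma 2.2 applies.

Put $M'=+\infty$ if $M$ is attained, and $M'=M$ otherwise. In (b), let $E=e^S$, continued as a constant beyond $M$ if $M$ is attained. In (c), let $E=\exp\int\theta$, where $\theta\in C^\infty(m,M')$ majorizes $\rho$ on $I$. If $m$ is not attained, take $\phi'=E$.

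If $m$ is attained, choose $a_j\in I$ with $a_j\downarrow m$. Let $\chi(s)=e^{-1/s}$ for $s>0$, and $\chi(s)=0$ otherwise. Put
$$\phi'(t)=\sum_{j\ge1}\delta_j\,\chi(t-a_j)E(t),$$
where each term is extended by zero to $t\le m$. Choose $0<\delta_j\le2^{-j}$ so small that the $j$th term has norm at most $2^{-j}$ on $[m-1,t_0]$. Here the $\gamma$-Hölder norm is used in (b), and the $C^j$ norm in (c).

The factor $\sum_j\delta_j\chi(t-a_j)$ is smooth, nondecreasing, and positive for $t>m$. Hence $\phi$ is of the required class on $(-\infty,M')$, and $(\ln\phi')'\ge\rho$ almost everywhere on $I$. Lemma 2.2 applies.

For (d), note that a locally bounded function on an open interval has an analytic majorant. Indeed, after an analytic change of variable the interval is $\mathbb R$, and one can take $C+\sum_{j\ge1}(t/j)^{2k_j}$ with integers $k_j$ increasing fast enough.

If $m$ is not attained, choose the above $\theta$ analytic. If $m$ is attained, (2) gives an integer $N\ge0$ with $\rho(t)\le N/(t-m)$ near $m$. The function $(\rho(t)-N/(t-m))^+$, extended by zero outside $I$, is locally bounded on $(-\infty,M')$. Let $\theta$ be an analytic majorant of it, and put
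$$\phi'(t)=(t-m)^N\exp\int_{t_0}^t\theta .$$
Then $\phi\circ f$ is analytic, and it is a convex representative by Lemma 2.2. □

The analytic criterion can be written in terms of paths, with no unknown function.

**Corollary 2.1.** Let $f$ be nonconstant, analytic and pseudoconvex on an open convex set $A$, and suppose that it attains its minimum $m$. The following statements are equivalent.

(i) The function $f$ has an analytic convex representative.

(ii) For every $b\in I$, there is an integer $N\ge1$ such that $(f-m)^N$ is convex on $\{f<b\}$.

(iii) For every $b\in I$, there is an integer $N\ge1$ such that $f(x+\varphi(s)v)$ is convex in $s$ for every motion in $\{m<f<b\}$ with
$$\varphi(0)=0,\qquad\varphi'(s)=\Big(\frac{f(x+\varphi(s)v)-m}{f(x)-m}\Big)^{N-1}.\tag{5}$$

If $f$ is a polynomial and $A=\mathbb R^n$, then a polynomial convex representative exists iff $(f-m)^N$ is convex on $\mathbb R^n$ for some integer $N\ge1$.

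**Proof.** By Theorem 2.1, (i) means that $(t-m)\rho(t)$ is bounded above on every $(m,b)$. By the two lemmas, the convexity in (ii) means that $(t-m)\rho(t)\le N-1$ on $(m,b)$. So does the convexity in (iii), because the second derivative of $f$ along (5) is
$$\varphi'^2\Big(v^THf\,v+\frac{N-1}{f-m}(\nabla f\,v)^2\Big).$$

Now let $f$ and $g$ be polynomials. In (4), $F'$ and $G'$ are positive on $(0,\infty)$, and $F$ maps this interval onto itself. The right-hand side of (4) is continuous there and has finite limits at both ends. So it is at most $N-1$ for some $N$, and Lemma 2.2 shows that $(f-m)^N$ is convex. The converse is immediate. □

## 3. Convex image transformable analytic functions

In this section, $A$ is open.

**Definition 3.1.** An analytic function $f:A\to\mathbb R$ is *tame* if every $c\in f(A)$ lies in an open interval $V$ such that the restriction of $f$ to $f^{-1}(V)$ is globally subanalytic.

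A polynomial on an open semialgebraic set is tame. An analytic function is also tame if the sets $\{f\le t\}$, $t\in f(A)$, are compact, since each of them is covered by finitely many compact boxes contained in $A$.

The following facts are standard; see van den Dries and Miller (Ref. 12).

- Globally subanalytic sets and functions are closed under first-order definitions, in particular under derivatives and suprema.
- A globally subanalytic subset of $\mathbb R$ is a finite union of points and intervals.
- A real globally subanalytic function on $(0,\varepsilon)$ either vanishes near $0$ or is asymptotic at $0$ to $as^p$, with $a\ne0$ and $p$ rational.

**Definition 3.2.** Let $f$ be nonconstant, tame and pseudoconvex. The *exponent* of a level $c\in f(A)$ is
$$\alpha(c)=\inf\Big\{a\ge0:\ \limsup_{t\to c,\ t\in I\setminus\{c\}}|t-c|^a\rho^+(t)<\infty\Big\},\qquad\inf\emptyset=\infty.$$

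**Theorem 3.1.** Let $f$ be a nonconstant, tame, pseudoconvex function on an open convex set $A\subseteq\mathbb R^n$. Every exponent $\alpha(c)$ is rational or infinite, and the following statements hold.

(i) A convex representative exists iff $\alpha(c)<1$ for every $c\in I$.

(ii) For $0<\gamma\le1$, a convex representative of class $C^{1,\gamma}$ exists iff $\alpha(c)\le1-\gamma$ for every $c\in I$.

(iii) A convex representative of class $C^2$ exists iff one of class $C^\infty$ exists iff $\alpha(c)=0$ for every $c\in I$.

(iv) An analytic convex representative exists iff $\alpha(c)=0$ for every $c\in I$ and, when $m$ is attained, $\alpha(m)\le1$.

(v) If $m$ is attained and $1<\alpha(m)<\infty$, then every convex representative $g$ satisfies
$$g-\min g\le C\exp\big(-\kappa(f-m)^{1-\alpha(m)}\big)\tag{6}$$
wherever $f-m$ is positive and sufficiently small.

**Proof.** The function $\rho$ is defined by a first-order formula in $f$. Hence, on each side of $c$ that lies in $I$, one of three cases occurs near $c$:
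$$\rho\equiv+\infty,\qquad\rho^+\text{ is bounded},\qquad\text{or}\qquad\rho(t)\sim\kappa|t-c|^{-a}\ \text{ with rational }a>0.\tag{7}$$
Assign to these cases the numbers $\infty$, $0$ and $a$. Then $\alpha(c)$ is the largest number assigned to a side of $c$.

Let $c\in I$. By (7), $\rho^+$ is integrable near $c$ iff $\alpha(c)<1$. If $\alpha(c)\le1-\gamma$, the integral of $\rho^+$ over any interval of length $h$ near $c$ is at most $Ch^\gamma$. If $\alpha(c)>1-\gamma$, this bound fails on intervals with endpoint $c$.

By lower semicontinuity, $\alpha(c)=0$ iff $\rho$ is bounded above on a full neighborhood of $c$. Finally, (2) is equivalent to $\alpha(m)\le1$. Thus (i)–(iv) follow from Theorem 2.1.

In case (v), formulas (3) and (7) give, for $t$ near $m$,
$$\phi'_+(t)\le\phi'_+(t_0)\exp\Big(-\int_t^{t_0}\rho\Big)\le C\exp\big(-\kappa(t-m)^{1-\alpha(m)}\big).$$
The function $\phi$ is continuous at $m$, because $g$ is continuous on a segment joining a minimizer to a point of higher level. Integration from $m$ gives (6). □

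**Corollary 3.1.** Fix $n$ and $d$, and consider the nonconstant pseudoconvex polynomials on $\mathbb R^n$ of degree at most $d$.

(i) Those with a convex, a $C^\infty$ convex, or an analytic convex representative form three semialgebraic sets in the space of coefficients. For rational coefficients, membership in each set is decidable.

(ii) There is a number $\gamma=\gamma(n,d)\in(0,1)$ with two properties. If a convex representative exists, then one of class $C^{1,\gamma}$ exists. If one of class $C^{1,1-\gamma}$ exists, then one of class $C^\infty$ exists.

**Proof.** (i) Pseudoconvexity and the relation $\rho(t)\le\theta$ are first-order formulas over the real field in $t$, $\theta$ and the coefficients. By (7), $\alpha(c)<1$ iff $|t-c|\rho^+(t)\to0$ as $t\to c$. The conditions $\alpha(c)=0$ and $\alpha(m)\le1$ are boundedness statements, so they are also first-order. The Tarski–Seidenberg theorem, by which quantifiers can be eliminated effectively (Ref. 13), gives (i).

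(ii) By the same theorem, the graph of the finite part of $\rho$ is described by sign conditions on finitely many polynomials in $(t,\rho)$. Their degrees are at most some $d^*=d^*(n,d)\ge1$. The graph has no interior, so each of its points is a zero of one of these polynomials that is not identically zero.

Let $0<\alpha(c)<\infty$. On a side of $c$ where $\rho\sim\kappa|t-c|^{-\alpha(c)}$, one such polynomial $\sum p_{ij}(t-c)^i\rho^j$ vanishes along a sequence $t\to c$. Hence the least value of $i-\alpha(c)j$ over the nonzero coefficients is attained at least twice. So the denominator of $\alpha(c)$ is at most $d^*$.

Therefore every exponent in $(0,1)$ lies in $[1/d^*,1-1/d^*]$. Take $\gamma=1/(2d^*)$ and apply Theorem 3.1. □

For analytic data, pseudoconvexity need not be assumed. The next theorem reduces the general case to Theorems 2.1 and 3.1.

**Theorem 3.2.** Let $f$ be nonconstant and analytic on an open convex set $A$, and let $m=\inf f$. The following condition is necessary for the existence of a convex representative.

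(P) The function $f$ is quasiconvex. For every $c\in f(A)$ with $c>m$, there is an odd integer $k(c)\ge1$ such that the real root $(f-c)^{1/k(c)}$ is analytic and has no critical point on $\{f=c\}$.

If (P) holds, there is a strictly increasing function $\eta$ such that $\eta\circ f$ is analytic and pseudoconvex. This function has the same convex representatives as $f$, and it is tame if $f$ is tame.

**Proof.**

(I.) Let $g$ be a convex representative, and write $f=\psi\circ g$. Then $f$ is quasiconvex. Fix a level $c>m$, and normalize $g=0$ on $L=\{f=c\}$. Call a pair $(x,v)$ transversal if $x\in L$, $x-v\in A$ and $f(x-v)<c$.

For such a pair, the convex function $g(x+sv)$ has positive and finite one-sided derivatives at $s=0$. The analytic function $f(x+sv)-c$ therefore changes sign at $0$, and vanishes there to an odd order $k$. It follows that $|\psi(\tau)-c|$ is comparable to $|\tau|^k$ near $0$. Hence $k$ is the same for all transversal pairs.

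Fix a transversal pair $(x,v)$. The pairs $(x',v)$ with $x'\in L$ near $x$ are transversal too. So $h=\partial_v^{k-1}(f-c)$ vanishes on $L$ near $x$, and $\partial_vh(x)\ne0$.

In a small cylinder around $x$ with axis $v$, each line parallel to $v$ contains exactly one zero of $h$. By the change of sign, it also contains a point of $L$. Thus $L=\{h=0\}$ near $x$. Take $h$ as one analytic coordinate, and take the others constant in the direction $v$. In these coordinates, $f-c$ is $h^k$ times a nonvanishing analytic function. This proves (P).

(II.) Assume (P). Then $M=\sup f$ is not attained. A level with $k(c)>1$ consists of critical points. Such levels do not accumulate in $f(A)$. Indeed, every compact subinterval of $f(A)$ is covered by the values of $f$ on one compact segment where $f$ is nonconstant, and this restriction has finitely many critical points.

Put $U=(-\infty,M)$ if $m$ is attained, and $U=(m,M)$ otherwise. By the Mittag-Leffler theorem, there is a meromorphic function $\theta$ on $U+i\mathbb R$ whose only poles are simple poles at these levels, with residues $1/k(c)-1$. After averaging $\theta(z)$ with $\overline{\theta(\bar z)}$, it is real on $U$.

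Let $\eta'=\exp\int\theta$, with principal values at the poles, and let $\eta$ be a primitive. Near a pole $c$, the function $\eta'$ is $|t-c|^{1/k(c)-1}$ times a positive analytic function. Termwise integration gives
$$\eta(t)-\eta(c)=(t-c)^{1/k(c)}b(t),$$
with $b$ positive and analytic. Away from the poles, $\eta$ is analytic and $\eta'>0$. Hence $\tilde f=\eta\circ f$ is analytic and quasiconvex, it is tame if $f$ is, and all its critical points are global minimizers.

If $\tilde f(z)<\tilde f(x)$, quasiconvexity gives $\nabla\tilde f(x)(z'-x)\le0$ for all $z'$ near $z$. Since $\nabla\tilde f(x)\neq0$, the inequality is strict at $z'=z$. So $\tilde f$ is pseudoconvex. □

## 4. Polynomials with prescribed exponents

Theorem 3.1 leaves open the possibility that some of its classes coincide for polynomial data. This section shows that they do not, already in the plane. Write $z=(x,y)$ and
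$$Q_f=f_{xx}f_y^2-2f_{xy}f_xf_y+f_{yy}f_x^2,\qquad D_f=\det Hf.$$
The inequality $Q_f>0$ means that $\nabla f\ne0$ and that the level curve has positive curvature. Minimizing the quadratic form $Hf$ on the line $\nabla f\,v=1$ gives
$$r_f=-D_f/Q_f\qquad\text{where }Q_f>0.\tag{8}$$

The second-order test of Crouzeix (Ref. 14; Theorem 2.1 in Ref. 4) will be used. It states that a $C^2$ function on an open convex set is pseudoconvex iff its critical points are local minimizers and $v^THf\,v\ge0$ whenever $\nabla f\,v=0$.

**Theorem 4.1.**

(i) For every rational $a>0$, there is a coercive pseudoconvex polynomial on $\mathbb R^2$ with exponent $a$ at one nonminimal level and exponent $0$ at all other levels. In particular, for every rational $\gamma\in(0,1)$, some such polynomial has a convex representative of class $C^{1,\gamma}$, but none of class $C^{1,\gamma'}$ with $\gamma'>\gamma$.

(ii) For every rational $a>1$, there is a coercive pseudoconvex polynomial on $\mathbb R^2$ with $\alpha(m)=a$, all of whose nonminimal level curves have positive curvature. It has a convex representative of class $C^\infty$, but no analytic one.

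(iii) The polynomial
$$f(x,y)=\tfrac18h^2+h+hy^2+y^4,\qquad h=x^4+x+1,\tag{9}$$
is coercive and pseudoconvex on $\mathbb R^2$. It has an analytic convex representative, but no polynomial one.

Two lemmas are needed. The first turns an analytic germ into a global polynomial, and the second supplies the germs. The first uses a high power of the norm to force convexity at infinity. This is a familiar device; a multiplicative version appears in Kurdyka and Spodzieja (Ref. 15).

**Lemma 4.1.** Let $u$ be analytic near $0\in\mathbb R^2$, with $u(0)=0$ and $Q_u>0$ on a punctured neighborhood of $0$. Suppose that $0$ is either noncritical or a strict local minimizer, and that for some $a>0$,
$$0<\limsup_{z\to0}|u(z)|^a\,r_u(z)<\infty.\tag{10}$$
Then there is a coercive pseudoconvex polynomial $P$ on $\mathbb R^2$ with $P(0)=0$, whose exponent is $a$ at level $0$ and is $0$ at all other levels. Moreover, $Q_P>0$ at every noncritical point $z\neq0$, and the origin minimizes $P$ iff it is a local minimizer of $u$.

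**Proof.** Choose $\varepsilon<1$ so that $u$ is holomorphic near the closed polydisc of radius $2\varepsilon$, and $Q_u>0$ for $0<|z|\le\varepsilon$. In the case of a minimizer, require also that $u>0$ there.

Let $\lambda>0$ exceed the maximum of $r_u$ on the annulus $\varepsilon/2\le|z|\le\varepsilon$. Replace $u$ by $(e^{\lambda u}-1)/\lambda$. This multiplies $Q_u$ by $e^{3\lambda u}$ and changes $r_u$ to $e^{-\lambda u}(r_u-\lambda)$, so the hypotheses are preserved. Now $r_u<0$ on the annulus, and $Hu$ is positive definite there by (8).

By the Łojasiewicz inequality (Ref. 12), an analytic function that is positive on a punctured closed disc is bounded below there by $\kappa|z|^\nu$ for some $\nu>0$. Apply this to $Q_u$, and also to $u$ in the case of a minimizer, with a common $\nu$. Fix an integer $L>\max(2\nu,\nu/a)$ and a small $\delta>0$.

By Cauchy's estimates, a Taylor polynomial $p$ of $u$ of sufficiently high degree has two properties. Its Hessian is positive definite on the annulus, and all derivatives of $p-u$ of orders $0,1,2$ are at most $\delta|z|^L$ in absolute value for $|z|\le\varepsilon$. Put
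$$P(z)=p(z)+\Big(\frac{4|z|}{3\varepsilon}\Big)^{2j}.$$

The added term is a convex polynomial. For large $j$, its derivatives of orders $0,1,2$ are at most $\delta|z|^L$ in absolute value for $|z|\le\varepsilon/2$. The least eigenvalue of its Hessian is
$$2j\Big(\frac4{3\varepsilon}\Big)^2\Big(\frac{4|z|}{3\varepsilon}\Big)^{2j-2},$$
which exceeds $\|Hp(z)\|$ for all $|z|\ge\varepsilon$ when $j$ is large. Thus, for large $j$, $P$ is coercive and $HP$ is positive definite for $|z|\ge\varepsilon/2$.

For $|z|\le\varepsilon/2$,
$$|P-u|+|Q_P-Q_u|+|D_P-D_u|\le C\delta|z|^L,$$
where $C$ does not depend on $\delta\le1$. For small $\delta$, it follows that $Q_P\ge Q_u/2$ on this disc, and $P\ge u/2$ in the case of a minimizer. Also, $\nabla P(0)=\nabla u(0)$. By the second-order test, $P$ is pseudoconvex. The assertions on $Q_P$ and on the origin follow as well.

At the noncritical points with $|z|\ge\varepsilon/2$, we have $r_P<0$. On the punctured disc, $r_P$ is continuous. So $r_P$ is bounded above outside every neighborhood of the origin, and all nonzero levels have exponent $0$.

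Near the origin, (8) gives $|r_P-r_u|\le C$ and $|r_P|+|r_u|\le C|z|^{-\nu}$. Since $La>\nu$,
$$|P|^ar_P^+\le2^a\big(|u|^a+|P-u|^a\big)(r_u^++C)=2^a|u|^ar_u^++o(1).$$
The same estimate holds with $P$ and $u$ interchanged. So $P$ satisfies (10), and its exponent at level $0$ is $a$. □

**Lemma 4.2.** A function $u$ satisfying the hypotheses of Lemma 4.1 exists with a noncritical origin for every rational $a>0$. One exists with a strict local minimum at the origin for every rational $a>1$.

**Proof.** For an even integer $q\ge2$ and an integer $N>q$, define the polynomial $W(x,s)\ge0$ by
$$W_{xx}=(x^q-s)^2+x^{2N},\qquad W(0,s)=W_x(0,s)=0.$$
Then $W_{xs}=2sx-2x^{q+1}/(q+1)$. Put $\Delta=|s|+x^q$. Since $\Delta\le|x^q-s|+2x^q$ and $2N/q>2$, near the origin we have
$$W_{xx}\ge\kappa\Delta^{2N/q},\qquad W_{xs}^2\le4\Delta^{2+2/q}.\tag{11}$$

In both cases, $t=u(z)$ will be the analytic solution near the origin of an equation $t=\Phi(z,t)$, where $\Phi(0,0)=\Phi_t(0,0)=0$. Let $\tau'$ and $\tau''$ be the first and second derivatives of $u$ in a direction $v=(\xi,\eta)$. Then
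$$(1-\Phi_t)\tau'=\Phi_zv,\qquad(1-\Phi_t)\tau''=v^T\Phi_{zz}v+2\tau'\Phi_{zt}v+\Phi_{tt}\tau'^2,\tag{12}$$
and $r_u=\sup\{-\tau'':\tau'=1\}$.

(I.) *Noncritical origin.* Choose an even $q$ such that $N=q+1+qa/2$ is an integer. Let $\Phi=y+W(x,t)$, so that $s=t$.

By (12), $(\xi,\tau')$ are linear coordinates for $v$. Since $W_{xx}>0$ unless $x=t=0$, we have $Q_u>0$ off the origin. Moreover,
$$r_u=\frac{W_{xs}^2/W_{xx}-W_{ss}}{1-W_s}.$$
By (11), $W_{xs}^2/W_{xx}\le C\Delta^{-a}$, and $\Delta\ge|t|$. On the curve $t=x^q$, this quotient equals $(2q/(q+1))^2t^{-a}$. Hence (10) holds.

(II.) *Minimum at the origin.* Choose an integer $l\ge a/2$, and an even $q$ such that $N=q+q(a-1)/(2l)$ is an integer. Thus $2Nl/q=2l+a-1$. Put
$$s=t^l,\qquad w=y-sx,\qquad\Phi=w^2+W(x,s).$$
Since $\Phi\ge0$, and $\Phi(z,0)=0$ only for $z=0$, the origin is a strict local minimizer of $u$. For $t>0$, the function $\Phi(\cdot,t)$ has a positive definite Hessian, and the origin is its only critical point. By (12), $Q_u>0$ off the origin.

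Put $\zeta=\eta-s\xi$ and $B=lt^{l-1}(W_{xs}-2w)$. For $\tau'=1$, equations (12) become
$$1-\Phi_t=2w\zeta+W_x\xi,\tag{13}$$
$$(1-\Phi_t)\tau''=2(\zeta-lt^{l-1}x)^2+W_{xx}\xi^2+2B\xi+O(1),\tag{14}$$
where the last term does not depend on $v$. Hence $r_u\le C(1+B^2/W_{xx})$. From (11), $\Delta\ge t^l$ and $w^2\le t$, we obtain
$$\frac{B^2}{W_{xx}}\le Ct^{2l-2}\big(t^{1-a}+t^{2-2l-a}\big)\le Ct^{-a}.$$
This is the upper bound in (10).

For the lower bound, let $t\downarrow0$ and take the point of level $t$ with $x=s^{1/q}$ and $w=\sqrt{t-W(x,s)}$. On $[0,x]$, we have $W_{xx}\le2s^2$. So at the chosen point,
$$W=O(t^2),\qquad w\sim\sqrt t,\qquad|W_x|\le2xs^2,\qquad W_{xs}=O(t),\qquad W_{xx}=t^{2l+a-1}.$$
Choose $\xi=-B/W_{xx}$, and determine $\zeta$ from (13). Then
$$W_{xx}\xi^2=\frac{B^2}{W_{xx}}\sim4l^2t^{-a},\qquad\frac{W_x^2}{tW_{xx}}\le4x^2t^{2l-a}\to0.$$
Since $a>1$, it follows that $\zeta^2\le C(1+W_x^2\xi^2)/t=o(t^{-a})$. By (14), $\tau''\sim-4l^2t^{-a}$, which proves the lower bound in (10). □

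**Proof of Theorem 4.1.** Parts (i) and (ii) follow from Lemmas 4.1 and 4.2 and Theorem 3.1. For the last assertion of (i), take $a=1-\gamma$.

For (iii), note that $h>0$ on $\mathbb R$, so $f$ is coercive. Put $Y=y^2$ and $k=h/4+1$. Then
$$f_x=h'(k+Y),\qquad f_y=2y(2Y+h),$$
$$f_{xx}=\tfrac14h'^2+h''(k+Y),\qquad f_{xy}=2yh',\qquad f_{yy}=12Y+2h.$$
Substitution gives
$$Q_f=h''(k+Y)f_y^2+h'^2\Big(8Y^2+\big((h-2k)^2+8k^2\big)Y+2hk^2\Big).\tag{15}$$

We have $h''\ge0$, and $h''>0$ at the only zero $x_0$ of $h'$. Hence $Q_f>0$ except at $(x_0,0)$, which is a critical point with a positive definite Hessian. So $f$ is pseudoconvex by the second-order test.

The function $r_f$ is negative near the minimizer and continuous off it. Since the sublevel sets are compact, all exponents are $0$. By Theorem 3.1, an analytic convex representative exists.

On the line $x=0$, as $Y\to\infty$,
$$f=Y^2+Y+\tfrac98,\qquad D_f=\tfrac12-Y,\qquad Q_f=8Y^2+O(Y).$$
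By (8), $\rho(t)\ge\kappa/\sqrt t$ for large $t$. By (3), every convex representative $\phi\circ f$ satisfies $\phi'_+(t)\ge e^{\kappa\sqrt t}$ for large $t$. It therefore grows faster than any polynomial. □

The next example has no convex representative at all, and its degree is as low as possible.

**Example 4.1.** For small $\delta>0$, let
$$f_\delta=y+y^2+(x^2+y^2)^2+\delta xy+\delta^2x^2y.$$
The polynomial $Q_{f_\delta}$ has no constant or linear term in $(x,y)$, and $Q_{f_0}=12x^2+4y^2+O(|z|^3)$. So $Q_{f_\delta}>0$ on a fixed punctured disc for all small $\delta$.

Outside that disc, $Hf_\delta$ is positive definite for small $\delta$. Indeed, the least eigenvalue of $Hf_0$ is at least $4|z|^2$, while $\|Hf_\delta-Hf_0\|\le C\delta(1+|z|)$. Since the origin is noncritical, $f_\delta$ is pseudoconvex on $\mathbb R^2$.

We have $D_{f_\delta}(0)=-\delta^2$. So (8), applied on the line $x=0$, gives $\rho(t)\ge\kappa t^{-2}$ near $0$. Hence $f_\delta$ has no convex representative.

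By Ahmadi, Olshevsky, Parrilo and Tsitsiklis (Ref. 16), a quasiconvex quadratic on $\mathbb R^n$ is convex, and a quasiconvex polynomial of odd degree is a monotone function of a linear form. So no example of lower degree exists.

## 5. Concluding remarks

For tame analytic pseudoconvex functions on open convex sets, the smoothness attainable in the Fenchel problem is determined by the exponents of the levels. The nonminimal levels decide whether a convex solution exists and how regular its gradient can be. The minimal level decides whether a $C^\infty$ solution can be made analytic. For polynomials, the behavior at infinity is a further obstruction to a polynomial solution. All three obstructions occur in two variables. They occur in every higher dimension as well, since adding dummy variables does not change $\rho$.

The following questions are not settled here.

(Q1) What are the lowest degrees in which the phenomena of Theorem 4.1 occur?

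(Q2) How does the best constant $\gamma(n,d)$ in Corollary 3.1 depend on $n$ and $d$?

(Q3) When does an analytic convex representative exist if $f$ is only of class $C^\infty$?

## References

(1) de Finetti, B., Sulle Stratificazioni Convesse, Annali di Matematica Pura ed Applicata, Vol. 30, pp. 173–183, 1949.

(2) Fenchel, W., Convex Cones, Sets and Functions, Lecture Notes, Princeton University, Princeton, New Jersey, 1951.

(3) Fenchel, W., Über konvexe Funktionen mit vorgeschriebenen Niveaumannigfaltigkeiten, Mathematische Zeitschrift, Vol. 63, pp. 496–506, 1956.

(4) Rapcsák, T., Fenchel Problem of Level Sets, Journal of Optimization Theory and Applications, Vol. 127, pp. 177–191, 2005.

(5) Kannai, Y., Concavifiability and Constructions of Concave Utility Functions, Journal of Mathematical Economics, Vol. 4, pp. 1–56, 1977.

(6) Crouzeix, J.P., Conditions for Convexity of Quasiconvex Functions, Mathematics of Operations Research, Vol. 5, pp. 120–125, 1980.

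(7) Schaible, S. and Zang, I., On the Convexifiability of Pseudoconvex $C^2$-Functions, Mathematical Programming, Vol. 19, pp. 289–299, 1980.

(8) Connell, C. and Rasmusen, E.B., Concavifying the Quasiconcave, Journal of Convex Analysis, Vol. 24, pp. 1239–1262, 2017.

(9) Rockafellar, R.T., Variational Analysis of Preference Relations and Their Utility Representations, Manuscript, University of Washington, Seattle.

(10) Krylov, N.V., A Note on Quasi-Convex Functions, arXiv:1711.07105, 2017.

(11) Bolte, J. and Pauwels, E., Curiosities and Counterexamples in Smooth Convex Optimization, arXiv:2001.07999, 2020.

(12) van den Dries, L. and Miller, C., Geometric Categories and O-Minimal Structures, Duke Mathematical Journal, Vol. 84, pp. 497–540, 1996.

(13) Basu, S., Pollack, R. and Roy, M.F., Algorithms in Real Algebraic Geometry, 2nd Edition, Springer, Berlin, 2006.

(14) Crouzeix, J.P., Characterizations of Generalized Convexity and Generalized Monotonicity, A Survey, Generalized Convexity, Generalized Monotonicity, Edited by J.P. Crouzeix, J.E. Martinez-Legaz and M. Volle, Kluwer, Dordrecht, pp. 237–256, 1998.

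(15) Kurdyka, K. and Spodzieja, S., Convexifying Positive Polynomials and Sums of Squares Approximation, SIAM Journal on Optimization, Vol. 25, pp. 2512–2536, 2015.

(16) Ahmadi, A.A., Olshevsky, A., Parrilo, P.A. and Tsitsiklis, J.N., NP-Hardness of Deciding Convexity of Quartic Polynomials and Related Problems, Mathematical Programming, Vol. 137, pp. 453–476, 2013.
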